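\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\SGD}{\mathrm{SGD}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tail}{tail}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

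\title{Stochastic Gradient Descent Attains the Optimal Approximation Rates\\ of Sparsely Connected Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bölcskei, Grohs, Kutyniok, and Petersen showed that the description complexity of a function class limits the accuracy of networks with a given number of edges, and that networks meeting this limit exist for many classes. Their experiments suggested that stochastic gradient descent (SGD) might find such networks. We prove that it can. Given finitely many band-limited tight affine frames, such as wavelet, ridgelet, and $\alpha$-curvelet frames, we construct a ReLU network of bounded depth with $\mathcal{O}(M^{1+\delta})$ edges and a random initialization, both independent of the target. Plain SGD on the square loss then achieves, in polynomially many steps and up to a factor $M^{\delta}$, the $M$-term thresholding error of whichever frame suits the target best. No overparameterization, pruning, or rewiring is needed. In particular, SGD attains the optimal exponent for cartoon-like functions and for Besov balls, including those on which linear methods are suboptimal. The core of the proof is a global analysis of a non-convex model in which many coefficients share few parameters through hashing. Gradient descent resolves the collisions and recovers the large coefficients.
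\end{abstract}

\noindent{\bf Keywords.} Neural networks, stochastic gradient descent, optimal sparse approximation, sparse connectivity, hashing, curvelets

\noindent{\bf AMS subject classification.} 41A25, 41A46, 42C15, 42C40, 68T07, 90C26

\section{Introduction}

Approximation theory describes what a neural network of a given size can represent. In applications, however, the weights are produced by stochastic gradient descent (SGD), which sees one sample at a time and never alters the graph of the network. It is therefore natural to ask how much of the approximation power of networks is accessible to this algorithm.

Bölcskei, Grohs, Kutyniok, and Petersen \cite{BGKP} supplied the benchmark for this question. Networks of bounded depth with $M$ edges and polynomially bounded weights cannot approximate a function class $\cC$ at a rate better than $M^{-\gamma^*(\cC)}$. Here the \emph{optimal exponent} $\gamma^*(\cC)$ is the supremum of all $\gamma$ such that $\mathcal{O}(\varepsilon^{-1/\gamma})$ bits suffice to describe each element of $\cC$ to accuracy $\varepsilon$. They also showed that this rate is attained on classes that are optimally represented by suitable affine systems, most notably on cartoon-like functions. Their construction first identifies the $M$ relevant elements of the system and then builds a subnetwork for each. Thus the non-linear part of the approximation problem is solved before the network is assembled.

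Whether SGD can do this work was left to experiment \cite[Section 8]{BGKP}, with mixed results. The trained subnetworks resembled ridgelets or shearlets, depending on the target. For a curved edge, however, direct training fell well short of the optimal rate. That rate appeared only after a large network had been trained, sparsified by the Lasso, and pruned.

The purpose of this paper is to show that, with a suitable graph and initialization, SGD alone meets the fundamental bound. It finds the relevant coefficients, and it selects the appropriate representation system from a given list.

\subsection{Training by Stochastic Gradient Descent}

Let $\Omega=[0,1)^d$ and $\rho(y)=\max\{0,y\}$. As in \cite{BGKP}, a network is a layered graph with weights on its edges and nodes. It applies $\rho$ at the hidden nodes and has a single affine output node. We write $\Phi_w:\Omega\to\R$ for the function obtained from the weight vector $w$. All function classes are real-valued and scaled to lie in the unit ball of $L^2(\Omega)$.

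\begin{definition}
A \emph{training scheme} consists of a layered graph, a random initial weight vector $w_0$, a step size $\lambda_0>0$, and a number of steps $n_*$. Given $f\in L^2(\Omega)$, let $(X_n,Y_n)$ be i.i.d., with $X_n$ uniform on $\Omega$, $\E[Y_n\,|\,X_n]=f(X_n)$, and $\E Y_n^2\le2$. The weights of all edges and nodes are updated by
\[
w_{n+1}=w_n-\lambda_0\,\nabla_w\tfrac12\big(\Phi_{w}(X_n)-Y_n\big)^2\big|_{w=w_n},
\]
with the convention $\rho'(0)=0$. The \emph{error} of the run is defined by
\[
\err(f)^2:=\frac1{n_*}\sum_{n<n_*}\|\Phi_{w_n}-f\|_{L^2(\Omega)}^2 .
\]
\end{definition}

Thus $\err(f)^2$ is the mean squared error of the network obtained by stopping at a uniformly random step.

\subsection{Approximation Rates Realized by Training}

\begin{definition}
The \emph{SGD rate} $\gamma^*_{\SGD}(\cC)$ is the supremum of all $\gamma$ for which there are constants $L,C$ and, for every large $M$, a training scheme with $L$ layers, at most $M$ edges, and at most $M^C$ steps, with the following property. For each $f\in\cC$, with probability at least $1-1/M$, all weights remain bounded by $M^C$ and $\err(f)\le CM^{-\gamma}$.
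\end{definition}

Some iterate has error at most $\err(f)$. Hence the SGD rate is at most the effective best $M$-edge approximation rate of \cite{BGKP}, and \cite[Theorem 3.4]{BGKP} gives
\begin{equation}\label{eq:chain}
\gamma^*_{\SGD}(\cC)\le\gamma^{*,\mathrm{eff}}_{\mathcal{NN}}(\cC,\rho)\le\gamma^*(\cC).
\end{equation}
Our main result, Theorem~\ref{thm:main}, is an oracle inequality for individual functions. It has the following consequence for the classes recalled in Section~\ref{sec:examples}.

\begin{theorem}\label{thm:examples}
Equality holds throughout \eqref{eq:chain} in the following cases.
\begin{itemize}
\item[(i)] For the $\beta$-cartoon-like functions, $1<\beta\le2$, we have $\gamma^*_{\SGD}=\beta/2$.
\item[(ii)] For balls in $B^s_{p,r}$ with $1\le p,r\le\infty$ and $s>d(1/p-1/2)_+$, we have $\gamma^*_{\SGD}=s/d$.
\end{itemize}
Moreover, for each $\delta\in(0,1)$, a single sequence of training schemes attains the rate $\beta/2-\delta$ in (i) for all $\beta\in[1+\delta,2]$.
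\end{theorem}

\subsection{Previous Work}

The existence results of \cite{BGKP} have been extended to many other classes, see for example \cite{PV,Suzuki,EPGB}. Much less is known about the rates reached by training. Gentile and Welper \cite{GW} and Welper \cite{Welper} obtain rates in terms of network size for gradient flow on standard architectures and smooth targets. Their analysis is based on the neural tangent kernel, and the rates are below the optimal ones. Statistical rates for shallow networks trained by gradient descent are proved in \cite{BKLW}. For $p<2$, no sequence of $M$-dimensional linear spaces attains the rate in Theorem~\ref{thm:examples}(ii), see \cite{DeVore}. Gradient dynamics are known to select sparse solutions when there is at least one parameter for each \emph{candidate} coefficient \cite{Osher,VKR}. In our setting, the number of candidates is a higher power of $M$.

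Closest in spirit are the theorems of Abbe and Sandon \cite{AS} and Abbe et al.\ \cite{AKMSS}, by which SGD on a designed network can simulate any efficient learning algorithm. We follow them in allowing a designed initialization that contains Boolean circuits. Their networks grow with the sample size and the running time of the simulated algorithm, so their results do not yield a sharp connectivity exponent.

Weight sharing by hashing appears in \cite{Chen} and in the multiresolution hash encodings of \cite{Mueller}, where gradient descent was observed to resolve collisions in favor of the important features. Lin, Song, and Yang \cite{LSY} prove convergence for hashed networks from an initialization near the solution. Count sketches have also been combined with gradient steps and explicit selection of the largest entries \cite{MISSION}. From the streaming literature we borrow the count sketch \cite{CCF} and the recovery of an index from its digits \cite{CM}. We also use mixtures of experts \cite{Jacobs}, the regret bound for online gradient descent \cite{Zinkevich}, and Naimark's dilation of tight frames \cite{HL}.

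\subsection{Contributions}

\begin{itemize}
\item \emph{Realizability of optimal rates.} SGD attains the bound \eqref{eq:chain} on non-linear classes, in polynomial time and without ever using a larger network.
\item \emph{Selection of the representation system.} One network competes with all systems in a finite list. It needs to know neither which system is appropriate nor how fast the coefficients decay.
\item \emph{Global convergence for hashed expansions.} Proposition~\ref{prop:dyn} shows that gradient descent, started at zero, recovers the large entries of a vector of any polynomial length with only $M^{1+\delta}$ parameters.
\end{itemize}

The scope of these results should be noted. The graph and the initialization are designed, and the candidate systems are built into them. All weights are trained, but most of them move very little. The number of steps is a large power of $M$, and we make no claim of statistical optimality. For redundant frames we compete with thresholding of the frame coefficients, which may be weaker than best $M$-term approximation. Finally, we do not analyze the particular topology used in the experiments of \cite{BGKP}.

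\subsection{Outline of the Paper}

Section~\ref{sec:main} states the oracle inequality. Section~\ref{sec:hash} analyzes gradient descent on one hashed expansion, and Section~\ref{sec:model} lets several expansions compete. Section~\ref{sec:net} transfers the outcome to ReLU networks. Section~\ref{sec:frames} treats redundant frames, and Section~\ref{sec:examples} proves Theorem~\ref{thm:examples}.

\section{Addressable Systems and the Oracle Inequality}\label{sec:main}

All objects may depend on a large integer $M$. A quantity is \emph{polynomial} if it is at most $M^C$, and \emph{negligible} if it is $\mathcal{O}(M^{-c})$ for every $c$. Constants never depend on $M$ or on the target. An unspecified norm is the Euclidean or the $L^2$-norm.

Since the network does not know in advance which elements of a system it will need, it must be able to evaluate an element from its index.

\begin{definition}
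A real function of finitely many integer or real arguments of polynomial size is \emph{cheap} if, for all $c,\delta>0$, a threshold circuit computes it to within $M^{-c}$ from $\mathcal{O}(\log M)$ binary digits of each argument, using bounded depth, polynomial integer weights, and $\mathcal{O}(M^\delta)$ wires.
\end{definition}

Comparison, multiplication, and iterated addition have threshold circuits of bounded depth whose size is polynomial in the input length \cite{CSV}. A table with $M^\delta$ entries needs $M^\delta(\log M)^C$ wires. Hence every fixed smooth function on a compact box is cheap: one tabulates Taylor polynomials of high, bounded degree on a grid of mesh $M^{-\delta'}$. After dyadic rescaling or reduction modulo a period, this covers quotients, square roots, and trigonometric functions. Cheapness is preserved under a bounded number of compositions with polynomial Lipschitz constants.

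We allow our systems to depend on $\mathcal{O}(\log M)$ auxiliary bits. This will be used only for redundant frames.

\begin{definition}
Let $\mathcal{Z}=\{0,1\}^{\mathcal{O}(\log M)}$ carry the uniform probability measure. An \emph{addressable system} is a sequence, indexed by $M$, of orthonormal systems $\cD=(\psi_i)_{0\le i<N}$ in $L^2(\Omega\times\mathcal{Z})$, with $N$ polynomial, such that $\max_i\|\psi_i-\psi_i^\circ\|$ is negligible for some cheap function $(i,x,\mathsf z)\mapsto\psi_i^\circ(x,\mathsf z)$ with polynomial supremum norm. Regarding $f\in L^2(\Omega)$ as a function on $\Omega\times\mathcal{Z}$, we denote its best $M$-term approximation error in $\cD$ by $\sigma_M(f,\cD)$.
\end{definition}

Polynomially long initial segments of the trigonometric and Haar systems are examples. We impose only an arbitrarily small amount of regularity on the target. Extending functions by zero, we set, for $A\ge2$,
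\[
\cF_A:=\{f\in L^2(\Omega):\ \|f\|\le1,\ \|f\|_{H^{1/A}(\R^d)}\le A\}.
\]

\begin{theorem}\label{thm:main}
Let $\cD^1,\dots,\cD^J$ be addressable systems, $\delta\in(0,1)$, and $A\ge2$. There are constants $L,C$ and, for every large $M$, a training scheme with $L$ layers, at most $CM^{1+\delta}$ edges, and at most $M^C$ steps, with the following property. For each $f\in\cF_A$, with probability at least $1-M^{-A}$, all weights remain bounded by $M^C$ and
\[
\err(f)^2\le CM^{\delta}\min_{1\le j\le J}\sigma_M(f,\cD^j)^2+CM^{-A}.
\]
\end{theorem}

The proof occupies the next three sections. Throughout, $q$ is the power of two in $[M^{\delta/4},2M^{\delta/4})$.

\section{Gradient Descent on Hashed Expansions}\label{sec:hash}

\subsection{The Parametrization}

Write each index $0\le i<N$ in base $q$, with digits $i_1,\dots,i_\ell$. The number $\ell$ is bounded. Let $k$ be a constant to be chosen, $R=50k$, and $B$ the power of two in $[Mq,2Mq)$. For $1\le r\le R$, choose buckets $h_r(i)\in\{1,\dots,B\}$ and signs $\epsilon_r(i)\in\{\pm1\}$ such that the pairs $(h_r(i),\epsilon_r(i))$ are uniform and $2k$-wise independent. Specifically, we read them from the value at $(r,i)$ of a random polynomial of degree less than $2k$ over a binary field of polynomial size.

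The parameters form a table $\theta=(\theta_{r,v,l,e})\in\R^D$, indexed by a repetition $r$, a bucket $v$, a position $l$, and a digit $e$. Thus $D=RB\ell q=\mathcal{O}(Mq^2)$. Define $S:\R^N\to\R^D$ by
\[
(Su)_{r,v,l,e}:=(R\ell)^{-1/2}\sum_{i:\ h_r(i)=v,\ i_l=e}\epsilon_r(i)\,u_i .
\]
Each column of $S$ is a unit vector with $R\ell$ nonzero entries. With $\soft_c(y):=\rho(y-c)-\rho(-y-c)$ and a small $\eta>0$, the \emph{hashed expansion} is
\begin{equation}\label{eq:pure}
\sum_{i<N}F(z_i)\psi_i,\qquad z=S^T\theta,\qquad F(y):=\eta y+\soft_1(y).
\end{equation}
Its square loss is a non-convex function of $\theta$. Let $a_i=\langle f,\psi_i\rangle$. Without collisions, $z_i$ would cross $(-1,1)$ at speed about $\eta|a_i|$ and then settle quickly at $F^{-1}(a_i)$. Weight decay prevents the crossing when $a_i$ is small. The difficulty is that a quickly moving coordinate can push a colliding one back into $(-1,1)$, where it moves slowly again.

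\begin{definition}
A pair $(a,\tau)\in[-1,1]^N\times(0,\frac1{100}]$ is \emph{$M$-sparse} if $\sum_i\min\{1,q^2a_i^2/\tau^2\}\le2M$. Let $H=\{i:|a_i|>\tau/q\}$, and split vectors as $u=u^H+u^L$, with supports in $H$ and in its complement. The hash functions are \emph{separating} if
\begin{itemize}
\item[(H1)] for every $i$, fewer than $k$ pairs $(r,j)$ with $j\in H\setminus\{i\}$ satisfy $h_r(j)=h_r(i)$, and
\item[(H2)] $(R\ell)^{1/2}\|Sa^L\|_\infty\le\tau/100$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:hash}
If $k$ is a sufficiently large constant, then for each $M$-sparse pair the hash functions are separating with probability at least $1-M^{-A}/4$.
\end{lemma}

\begin{proof}
Given $i$, any $k$ specified pairs $(r,j)$ all collide with $i$ with probability $B^{-k}$. Since $|H|\le2M$, (H1) fails with probability at most $N(2R/q)^k$.

An entry of $(R\ell)^{1/2}Sa^L$ has the form $\sum_j\chi_ja_j$, summed over some $j\notin H$. The $\chi_j\in\{0,\pm1\}$ are symmetric, $2k$-wise independent, and nonzero with probability $1/B$. We have $B^{-1}\sum_{j\notin H}|a_j|^m\le(\tau/q)^m$ for $m\ge2$, so the $2k$-th moment of the entry is at most $C_k(\tau/q)^{2k}$. Hence (H2) fails with probability at most $C_kD(100/q)^{2k}$. Since $N$ and $D$ are polynomial and $q\ge M^{\delta/4}$, the claim follows.
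\end{proof}

A small network cannot inspect all $N$ coordinates of $z$. It will read the relevant indices from the table as follows. Fix $V\in[0,1]$ and call an entry large if $(R\ell)^{1/2}|\theta_{r,v,l,e}|>(1+V)/4$. If, for some $(r,v)$, each position $l$ has exactly one digit with a large entry, and these digits spell an index $i<N$, we put $i$ into the set $\cS(\theta,V)$. This set has at most $RB$ elements. We call $\theta$ \emph{regular} if
\[
\|z\|_\infty\le4,\qquad\|\theta\|\le4\sqrt N,\qquad\{i:|z_i|\ge1\}\subset\cS(\theta,V)\ \text{ for all }V\in[0,1].
\]

\subsection{Global Convergence}

The next result is deterministic. The perturbation $\xi_n$ will absorb the sampling noise.

\begin{proposition}\label{prop:dyn}
Let $(a,\tau)$ be $M$-sparse and let the hash functions be separating. Set
\begin{equation}\label{eq:eta}
\eta:=\frac{\tau}{100N^2},\qquad\mu:=\eta\tau,\qquad T_0:=\frac{40}{\mu}\log_2\frac1\tau,
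\end{equation}
and let $0\le\nu\le2\eta^2N$ and $0<\zeta\le\tau/(10R\ell)$. Suppose that a finite sequence $(\theta_n)$ satisfies
\begin{equation}\label{eq:dyn}
\theta_n=\sum_{m<n}\lambda_m(Sg_m-\mu\theta_m)+\xi_n,\qquad0\le\lambda_m\le\zeta,\quad\|\xi_n\|\le\zeta,
\end{equation}
where $z_n=S^T\theta_n$ and
\begin{equation}\label{eq:g}
g_{n,i}=(\eta+s_{n,i})\big(a_i-F(z_{n,i})\big)-\nu z_{n,i}.
\end{equation}
Here $s_{n,i}\in[0,1]$ equals $0$ if $|z_{n,i}|<1$ and equals $1$ if $|z_{n,i}|>1+\tau$. Then every $\theta_n$ is regular. Moreover, whenever $t_n:=\sum_{m<n}\lambda_m\ge T_0$,
\begin{equation}\label{eq:conv}
|F(z_{n,i})-a_i|\le10\tau\quad(i\in H),\qquad|F(z_{n,i})|\le\eta\quad(i\notin H).
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1: Lifting to $\R^N$.} Let $u_0=0$ and $u_{n+1}=u_n+\lambda_nd_n$, where $d_n:=g_n-\mu u_n$. The difference $e_n:=\theta_n-Su_n$ satisfies $e_0=\xi_0$ and
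\[
e_{n+1}-\xi_{n+1}=(1-\lambda_n\mu)(e_n-\xi_n)-\lambda_n\mu\,\xi_n,
\]
so $\|e_n\|\le2\zeta$. Write $S^TS=\mathrm{Id}+E$. Then
\begin{equation}\label{eq:cross}
z_n=u_n^H+y_n,\qquad y_n:=Eu_n^H+S^TSu_n^L+S^Te_n .
\end{equation}
By (H1), $\|Eu^H\|_\infty\le\|u^H\|_\infty/50$ for every $u$. By (H2), $\|S^TSa^L\|_\infty\le\tau/100$. All entries of $S^TS$ and of $(R\ell)^{1/2}S$ lie in $[-1,1]$.

{\it Step 2: The drift of one coordinate.} Fix $i$ and omit it from the notation. By symmetry, assume $a\ge0$. Define
\[
I:=[1+a-6\tau,\ 1+a+\tau]\ \text{ if }a\ge6\tau,\qquad I:=[-1-\tau,\ 1+7\tau]\ \text{ if }a<6\tau .
\]
Suppose that $|u|\le3$ and $|z|\le3.1$. Then $|\nu z+\mu u|\le4\mu$ and $|d|\le4$. Furthermore:
\begin{itemize}
\item[(D1)] If $z\notin I$, then $d$ points towards $I$ and $|d|\ge\mu$.
\item[(D2)] If $a<6\tau$ and $|z|<1$, then $|d|\le11\mu$.
\end{itemize}
Indeed, to the right of $I$ we have $s=1$ and $a-F(z)\le-\tau$. To the left of $I$ we have $s=1$ and $a-F(z)\ge\tau$ if $a<6\tau$. If $a\ge6\tau$, we have $a-F(z)\ge5\tau$ there, and hence $d\ge5\eta\tau-4\mu=\mu$. In (D2), $s=0$ and $|a-F(z)|\le7\tau$.

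{\it Step 3: A priori bounds.} Define $c_n\in[0,1]$ by $c_0=0$ and $c_{n+1}=c_n+\lambda_n\mu(1-c_n)$. We claim that
\begin{equation}\label{eq:apriori}
\|u_n^H\|_\infty\le3,\qquad u_n^L=c_na^L/\tau+r_n,\qquad\|r_n\|_\infty\le1/(100N).
\end{equation}
This holds for $n=0$. If it holds for $n$, then $\|y_n\|_\infty\le3/50+2/100+2\zeta\le0.1$. For $i\notin H$ this gives $|z_{n,i}|\le0.1$, and therefore
\[
|g_{n,i}-\eta a_i|=(\eta^2+\nu)|z_{n,i}|\le\mu/(100N).
\]
As $r_{n+1}=(1-\lambda_n\mu)r_n+\lambda_n(g_n-\eta a)^L$, the bound on $r_n$ persists. For $i\in H$, the coordinate $u_{n,i}$ moves by at most $4\zeta$, and by (D1) it moves towards zero if $|u_{n,i}|\ge2.5$. This proves \eqref{eq:apriori}, and with it the second half of \eqref{eq:conv}. The recursions for $c_n$ and $r_n$ also give
\begin{equation}\label{eq:light}
\|S^TS(u_n^L-u_m^L)\|_\infty\le0.03\,\mu\,(t_n-t_m)\qquad(m\le n).
\end{equation}

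{\it Step 4: Regularity.} We have $\|z_n\|_\infty\le3.1$ and $\|Su_n\|^2=\langle u_n,S^TSu_n\rangle\le10N$. If $|z_{n,i}|\ge1$, then $i\in H$ and $|u_{n,i}|\ge0.9$. By (H1) there is an $r$ for which the bucket $v=h_r(i)$ contains no other element of $H$. By (H2) and \eqref{eq:apriori}, the numbers $(R\ell)^{1/2}|(\theta_n)_{r,v,l,e}|$ are at least $0.8$ for $e=i_l$ and at most $0.1$ otherwise. Thus $i\in\cS(\theta_n,V)$ for all $V$, and $\theta_n$ is regular.

{\it Step 5: The fast motion dies out.} Say that $\mathrm P(T,\alpha)$ holds if
\[
\|u_n^H-u_m^H\|_\infty\le\alpha+12\mu(t_n-t_m)\qquad\text{whenever }m\le n\text{ and }t_m\ge T .
\]
By \eqref{eq:apriori}, $\mathrm P(0,6)$ holds. Assume $\mathrm P(T,\alpha)$ with $\alpha\le6$, and set $\alpha':=\alpha/50+\tau$ and $T':=T+20/\mu$. By \eqref{eq:cross} and \eqref{eq:light},
\begin{equation}\label{eq:y}
\|y_n-y_m\|_\infty\le\alpha/50+4\zeta+\tfrac12\mu(t_n-t_m)\qquad(m\le n,\ t_m\ge T).
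\end{equation}
Fix $i\in H$ and use the notation of Step 2. We first show that
\begin{equation}\label{eq:trap}
\dist(z_n,I)\le\alpha'\qquad\text{if }t_n\ge T'.
\end{equation}
Suppose that $z_n>\max I$; the other case is symmetric. If the coordinate had been above $\max I$ ever since time $T$, then (D1) and \eqref{eq:y} would give $z_n\le3.1-9+\alpha'$, which is impossible. So there is a last $m<n$ with $t_m\ge T$ and $z_m\le\max I$. Then
\[
z_n-z_m\le4\lambda_m-\mu(t_n-t_{m+1})+\alpha/50+4\zeta+\tfrac12\mu(t_n-t_m)\le\alpha',
\]
which proves \eqref{eq:trap}.

Now let $m\le n$ and $t_m\ge T'$. We claim that
\begin{equation}\label{eq:osc}
|z_n-z_m|\le14\tau+3\alpha'+11.5\,\mu(t_n-t_m).
\end{equation}
If $a\ge6\tau$, this is immediate from \eqref{eq:trap}. Otherwise, \eqref{eq:trap} shows that the coordinate stays within $7\tau+\alpha'$ of $[-1,1]$. We treat the case $z_m<z_n$, the other being symmetric, and may assume $z_m<1$ and $z_n>-1$. Let $m'$ be the last index in $[m,n]$ with $z_{m'}\le-1$, or $m'=m$ if there is none. Let $n'$ be the first index in $(m',n]$ with $z_{n'}\ge1$, or $n'=n$ if there is none. Each of $z_{m'}-z_m$ and $z_n-z_{n'}$ is at most $7\tau+\alpha'$. Strictly between $m'$ and $n'$, (D2) applies. Together with \eqref{eq:y} it gives $z_{n'}-z_{m'}\le\alpha'+11.5\,\mu(t_n-t_m)$, and \eqref{eq:osc} follows.

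Adding \eqref{eq:y} and \eqref{eq:osc} yields $\mathrm P(T',14\tau+4\alpha')$, and hence $\mathrm P(T',\alpha/2+18\tau)$. After $\lceil\log_2(6/\tau)\rceil$ repetitions we have $\alpha\le37\tau$, so $\alpha'\le2\tau$. One more application of \eqref{eq:trap} gives $\dist(z_n,I)\le2\tau$ for $t_n\ge T_0$. This implies $|\soft_1(z_n)-a|\le9\tau$ and completes the proof of \eqref{eq:conv}.
\end{proof}

\begin{remark}
For $\nu=0$ and $\xi_n=0$, the recursion \eqref{eq:dyn} is gradient descent with weight decay $\mu$ on the square loss of \eqref{eq:pure}. By \eqref{eq:conv}, the squared coefficient error becomes $\mathcal{O}(M\tau^2)$. This holds for every orthonormal system, addressable or not.
\end{remark}

\section{Learning the Representation System}\label{sec:model}

We now build a parametrized function $\Psi$ in which hashed expansions compete for shares of the domain. There is one \emph{expert} for each system $\cD^j$ and each $\tau\in2^{\Z}\cap[M^{-A-1},\frac1{100}]$. We number the experts $1,\dots,P$, where $P=\mathcal{O}(\log M)$. Each has its own hash functions, its own table, and the constants \eqref{eq:eta}.

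\subsection{The Model}

The first $m_0$ binary digits of the coordinates of $x\in\Omega$ specify a dyadic cell. Let $\bar f$ be the function obtained by averaging $f$ over these cells. For uniform $x$, the later digits of $x_1$ are fair bits, independent of each other and of the cell. From disjoint blocks of these digits we read:
\begin{itemize}
\item the variable $\mathsf z\in\mathcal Z$, and signs $\chi,\chi_1,\dots,\chi_{P+1}$;
\item uniform indices $0\le\iota<\bar N$ and $0\le\iota'<\bar D$, where $\bar N$ and $\bar D$ are $N$ and $D$ rounded up to powers of two;
\item numbers $V_1,V_2,V_3$, uniform on $2^{-m_1}\Z\cap[0,1)$.
\end{itemize}
Each expert reads as many digits from a block as it needs. The remaining digits form a number $U$ that is uniform on $[0,1)$. All of these are deterministic functions of $x$. The $V_j$ serve only to keep samples away from points of non-differentiability, and no estimate in this section depends on $m_1$.

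Let $\tilde\psi_i$ be the circuit approximation of $\psi_i$. It depends only on the cell and on $\mathsf z$. The expert $p$, with table $\theta$ and $z=S^T\theta$, outputs
\begin{equation}\label{eq:expert}
\Psi_p:=\clip_{\Lambda_0+V_3}\Big(\sum_{i\in\cS(\theta,V_1)}\soft_{1+\varepsilon V_2}(z_i)\,\tilde\psi_i\ +\ \eta\bar Nz_\iota\tilde\psi_\iota\ +\ (\mu\bar D)^{1/2}\chi\,\theta_{\iota'}\Big).
\end{equation}
Here $\clip_c$ is the projection onto $[-c,c]$, terms with an index out of range are zero, and $\Lambda_0$ is a polynomial quantity so large that no clipping occurs for regular $\theta$. The second term samples one of the $N$ small linear terms of \eqref{eq:pure}. The third produces weight decay. We set $\Psi_{P+1}:=0$ and
\[
\Delta_p:=\|\Psi_p-\bar f\|^2\le\Delta_{\max}:=(\Lambda_0+2)^2 .
\]

The experts are combined through trainable breakpoints $b=(b^1,\dots,b^P)$. With $b^0=0$ and $b^{P+1}=1$, the \emph{share} of expert $p$ is $\omega_p(b):=b^p-b^{p-1}$. Let $\vartheta$ collect $b$ and all tables, and define
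\begin{equation}\label{eq:model}
\begin{split}
\Psi(\vartheta,x):={}&\sum_{p=1}^P\Big[\rho\big(\Psi_p-\Psi_{p+1}+\Lambda(b^p-U)\big)-\rho\big(\Lambda(b^p-U)\big)\Big]\\
&+\sqrt\Gamma\,\sum_{p=1}^{P+1}\chi_p\min\big\{1,\rho(2\kappa+\varepsilon V_2-\omega_p)\big\}.
\end{split}
\end{equation}
For large $\Lambda$, the first sum equals $\Psi_p$ on almost all of the set $\{b^{p-1}<U<b^p\}$. The second sum penalizes small shares. The initial value $\vartheta_0$ has zero tables and equal shares. We write $\nabla\Psi$ for the derivative in $\vartheta$, with the sets $\cS$ held fixed. Both $|\Psi|$ and $\|\nabla\Psi\|$ are bounded, for all $\vartheta$, by a polynomial quantity $\Lambda_1$. This bound depends neither on $m_0,m_1$ nor on the accuracy of the $\tilde\psi_i$.

We choose the following parameters in the order listed. Each of them and its reciprocal is polynomial. First, take $\kappa,\Gamma$, and an integer $T$ with
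\begin{equation}\label{eq:params}
\kappa=\frac{M^{-A}}{(P+1)\Delta_{\max}},\qquad
2(P+1)^{3/2}\sqrt{\frac{2\Delta_{\max}}{\Gamma}}\le\frac\kappa8,\qquad
T\ge M^A\Big(P+\frac{\Delta_{\max}}{\kappa}\max_pT_0\Big).
\end{equation}
Next, with $G_0:=\sqrt P(\Delta_{\max}+\Gamma)$, take $\zeta\le\kappa/(16G_0^2)$ so small that Proposition~\ref{prop:dyn} applies to every expert. The remaining parameters are fixed in the next lemma.

\subsection{The Mean Gradient}

Call $b$ \emph{admissible} if all shares are at least $\kappa$. For fixed tables, define the convex function
\[
\cL(b):=\frac12\sum_{p=1}^{P+1}\omega_p(b)\Delta_p+\frac\Gamma2\sum_{p=1}^{P+1}\rho\big(2\kappa-\omega_p(b)\big)^2 .
\]
At admissible points, $\|\nabla\cL\|\le G_0$. Let $\cG(\vartheta):=\E[(\Psi(\vartheta,X)-Y)\nabla\Psi(\vartheta,X)]$.

\begin{lemma}\label{lem:mean}
One can choose polynomial $\Lambda$, $\varepsilon^{-1}$, and $2^{m_0}$, and an inverse polynomial accuracy for the $\tilde\psi_i$, such that the following identities hold up to errors of norm at most $\zeta/(2T)$, for all $f\in\cF_A$ and all $\vartheta$ with admissible $b$.
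\begin{itemize}
\item[(i)] $\|\Psi(\vartheta,\cdot)-f\|^2=2\cL(b)$, and the $b$-component of $\cG(\vartheta)$ is $\nabla\cL(b)$.
\item[(ii)] Suppose that the table $\theta$ of expert $p$ is regular, and let $a_i=\langle f,\psi_i\rangle$ and $\nu=\eta^2(\bar N-1)$. Then the $\theta$-component of $-\cG(\vartheta)$ is $\omega_p(Sg-\mu\theta)$, with $g$ of the form \eqref{eq:g}, and
\[
\Delta_p=\Big\|f-\sum_iF(z_i)\psi_i\Big\|^2+\nu\|z\|^2+\mu\|\theta\|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Replacing $Y$ and $f$ by $\bar f$ causes errors of at most $C\Lambda_1\|f-\bar f\|\le C\Lambda_12^{-m_0/A}$. We choose $m_0$ last, so we may make this replacement. The signs $\chi_p$ are then independent of everything else, and all cross terms between the two sums in \eqref{eq:model} vanish. The second sum contributes the penalty in $\cL$ and its gradient, up to $\mathcal{O}(P\Gamma\varepsilon)$.

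Denote the first sum by $\Psi^\flat$. Its $p$-th term equals $\Psi_p-\Psi_{p+1}$ to the left of the interval $|U-b^p|\le2(\Lambda_0+1)/\Lambda$ and vanishes to the right of it. For large $\Lambda$, these intervals are disjoint and lie in $(0,1)$. Outside them, $\Psi^\flat=\Psi_p$ for $b^{p-1}<U<b^p$. On the $p$-th interval, $\partial_{b^p}\Psi^\flat=-\partial_U\Psi^\flat$, and elsewhere $\partial_{b^p}\Psi^\flat=0$. Hence
\[
\int_0^1(\Psi^\flat-\bar f)\,\partial_{b^p}\Psi^\flat\,dU=\tfrac12(\Psi_p-\bar f)^2-\tfrac12(\Psi_{p+1}-\bar f)^2 .
\]
This gives the $b$-component of $\cG$. The function $\Psi^\flat$ and its derivatives in the tables have polynomial bounds independent of $\Lambda$. The intervals therefore contribute at most $M^C/\Lambda$ to all other quantities. This proves (i), and it shows that the $\theta$-component of $-\cG$ is $\omega_p\E[(\bar f-\Psi_p)\nabla\Psi_p]$, up to such an error.

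For regular $\theta$, we may drop the clipping in \eqref{eq:expert} and extend the sum over all $i$. In the resulting expectations, we may replace $\tilde\psi_i$ by $\psi_i$, $\bar f$ by $f$, and the values $\soft_{1+\varepsilon V_2}(z_i)$ by $\soft_1(z_i)$, with errors as small as required. The derivative of the first two terms of \eqref{eq:expert} with respect to $z_i$ is
\[
\big(\mathbf 1\{|z_i|>1+\varepsilon V_2\}+\eta\bar N\,\mathbf 1\{\iota=i\}\big)\psi_i .
\]
Let $s_i:=\mathbb P(|z_i|>1+\varepsilon V_2)$, which has the required properties once $\varepsilon\le\tau$. By orthonormality, the inner product of this derivative with $f-\Psi_p$ is
\[
s_i\big(a_i-F(z_i)\big)+\eta\big(a_i-\soft_1(z_i)\big)-\eta^2\bar Nz_i=g_i .
\]
Owing to the sign $\chi$, the third term of \eqref{eq:expert} is orthogonal to the others and to $f$. It contributes $-\mu\theta$ to the negative gradient and $\mu\|\theta\|^2$ to $\Delta_p$. Finally, the mean of the second term over $\iota$ is $\eta\sum_iz_i\psi_i$, and its squared distance from this mean is $\nu\|z\|^2$. This proves (ii).
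\end{proof}

\subsection{Stochastic Gradient Descent on the Model}

\begin{proposition}\label{prop:model}
There is a step size $\lambda$, with $1/\lambda$ a polynomial integer, such that the following holds for $n_*=T/\lambda$. Let $f\in\cF_A$ and $\sigma:=\min_j\sigma_M(f,\cD^j)$. Let $(\vartheta_n)$ start at $\vartheta_0$, with $\vartheta_n$ determined by the hash functions and the first $n$ samples. Outside an event of probability $M^{-A}/2$, the inequalities
\begin{equation}\label{eq:approxsgd}
\big\|\vartheta_{n+1}-\vartheta_n+\lambda\big(\Psi(\vartheta_n,X_n)-Y_n\big)\nabla\Psi(\vartheta_n,X_n)\big\|\le\lambda^2\qquad(n<n_*)
\end{equation}
imply
\[
\frac1{n_*}\sum_{n<n_*}\|\Psi(\vartheta_n,\cdot)-f\|^2\le Cq^2\sigma^2+CM^{-A}.
\]
\end{proposition}

\begin{proof}
{\it Step 1: The noise.} The differences between the sample gradients and $\cG(\vartheta_n)$, multiplied by $\lambda$, are martingale increments with total variance at most $C\lambda T\Lambda_1^4$. Take $\lambda\le\zeta/(4T)$ sufficiently small. By Doob's inequality, outside an event of probability $M^{-A}/4$, the inequalities \eqref{eq:approxsgd} imply
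\begin{equation}\label{eq:noise}
\Big\|\vartheta_n-\vartheta_0+\lambda\sum_{m<n}\cG(\vartheta_m)\Big\|\le\zeta/2\qquad(n\le n_*).
\end{equation}

{\it Step 2: Every expert keeps a share.} Let $\cL_n$ be the function $\cL$ for the tables at step $n$. Let $\cK$ be the convex set on which all shares are at least $2\kappa$, and put $\tilde b_n:=b_0-\lambda\sum_{m<n}\nabla\cL_m(b_m)$. We show by induction that $b_n$ is admissible and $\dist(\tilde b_n,\cK)\le\kappa/4$. This is clear for $n=0$.

If it holds up to $n$, then Lemma~\ref{lem:mean} and \eqref{eq:noise} give $\|b_m-\tilde b_m\|\le\zeta$ for $m\le n+1$. By convexity, and since $2\zeta G_0+\lambda G_0^2\le M^{-A}$, every $b^\circ\in\cK$ satisfies
\begin{equation}\label{eq:regret}
\|\tilde b_{n+1}-b^\circ\|^2\le\|\tilde b_n-b^\circ\|^2-2\lambda\big(\cL_n(b_n)-\cL_n(b^\circ)\big)+\lambda M^{-A}.
\end{equation}
We have $\cL_n\le\Delta_{\max}/2$ on $\cK$. So if $\cL_n(b_n)\ge\Delta_{\max}$, the distance to $\cK$ does not increase. Otherwise, all shares of $b_n$ are at least $2\kappa-v$, where $v=(2\Delta_{\max}/\Gamma)^{1/2}$. Moving a fraction $2(P+1)v$ of the way from $b_n$ to $b_0$ then leads into $\cK$. By \eqref{eq:params}, $\dist(b_n,\cK)\le\kappa/8$, and thus $\dist(\tilde b_{n+1},\cK)\le\kappa/8+\zeta+\lambda G_0\le\kappa/4$. In both cases $\dist(b_{n+1},\cK)\le\kappa/2$, so $b_{n+1}$ is admissible.

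{\it Step 3: One expert succeeds.} Take a system attaining $\sigma$, and let $a$ be the coefficient vector of $f$ in it. Let $\tau$ be the least element of $2^\Z$ with $\tau\ge\max\{q\sigma/\sqrt M,M^{-A-1}\}$. If $\tau>1/100$, set $p=P+1$; then $\Delta_p\le1\le q^2\sigma^2$ at all times. Otherwise, let $p$ be the expert belonging to this system and this $\tau$. Since
\[
\sum_i\min\{1,q^2a_i^2/\tau^2\}\le M+q^2\sigma^2/\tau^2\le2M,
\]
Lemma~\ref{lem:hash} shows that its hash functions are separating outside an event of probability $M^{-A}/4$.

Suppose that its tables $\theta_0,\dots,\theta_n$ are regular. By Lemma~\ref{lem:mean}(ii) and \eqref{eq:noise}, the sequence $\theta_0,\dots,\theta_{n+1}$ satisfies \eqref{eq:dyn} with $\lambda_m=\lambda\omega_p(b_m)$. By Proposition~\ref{prop:dyn}, $\theta_{n+1}$ is regular too. Hence that proposition applies to the whole run, with $t_n\ge\kappa\lambda n$. For $n\ge T_0/(\kappa\lambda)$, Lemma~\ref{lem:mean}(ii) and \eqref{eq:conv} give
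\begin{equation}\label{eq:good}
\Delta_p\le\sigma^2+CM\tau^2+\zeta\le Cq^2\sigma^2+CM^{-A}.
\end{equation}
By \eqref{eq:params}, the earlier steps add at most $CM^{-A}$ to the average of $\Delta_p$ over the run.

{\it Step 4: The mixture is as good as this expert.} Let $b^\circ\in\cK$ give the share $2\kappa$ to every expert other than $p$. Then $2\cL_n(b^\circ)\le\Delta_p+2M^{-A}$ at each step. Summing \eqref{eq:regret} yields
\[
\frac1{n_*}\sum_{n<n_*}2\cL_n(b_n)\le\frac1{n_*}\sum_{n<n_*}2\cL_n(b^\circ)+\frac PT+M^{-A}\le Cq^2\sigma^2+CM^{-A}.
\]
Lemma~\ref{lem:mean}(i) completes the proof.
\end{proof}

\begin{remark}
The proof describes what is learned. By \eqref{eq:conv}, the expert of Step 3 holds the large coefficients of $f$ in the best system. By Step 4, experts whose errors exceed the bound \eqref{eq:good} by a factor $K$ have an average total share of $\mathcal{O}(1/K)$.
\end{remark}

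\section{Transitioning to Neural Networks}\label{sec:net}

\subsection{Realization with Few Edges}

We use three building blocks. For $|y|\le K-1$, a bit $\beta\in\{0,1\}$, and $|y'|\ge h>0$,
\begin{equation}\label{eq:blocks}
y=\rho(y+K)-K,\qquad\beta y=\rho\big(y+K(2\beta-1)\big)-K\beta,\qquad\mathbf 1\{y'>0\}=\rho\big(1-\rho(1-2y'/h)\big).
\end{equation}
Every argument of $\rho$ in \eqref{eq:blocks} has modulus at least $1$. The first block carries values from layer to layer. The third implements threshold gates. The second selects among real values, and by summing over digits it multiplies a real value exactly by a number given in binary. A \emph{record} consists of $\mathcal{O}(\log M)$ bits and one real value of polynomial size.

\begin{lemma}\label{lem:lookup}
Let $n$ be polynomial. Each of the following tasks can be performed with the blocks \eqref{eq:blocks}, in bounded depth and with $nq(\log M)^C$ edges:
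\begin{itemize}
\item[(i)] sorting $n$ records according to a key formed from their bits;
\item[(ii)] given an array of $n$ real values and $n$ binary addresses, returning the addressed values.
\end{itemize}
\end{lemma}

\begin{proof}
To sort at most $q$ records, compare all pairs of keys, breaking ties by position, compute the ranks, and select the record of each rank. This takes $q(\log M)^C$ edges per record. Columnsort \cite{Leighton} sorts $rs$ items, where $s$ divides $r$ and $r\ge2(s-1)^2$, in four rounds separated by fixed permutations. Each round sorts disjoint blocks of at most $r$ items. After padding $n$ to a power of two, we may take $r=\mathcal{O}(n^{2/3})$. A bounded number of recursions leads to blocks of size at most $q$, which proves (i).

For (ii), form a record for each array entry and a record with value zero for each request. Sort them by address, with the array entry first among equal addresses. In round $j=0,1,\dots$, replace each value by the sum of the values at distances $0,q^j,\dots,(q-1)q^j$ to its left that have the same address. After $\lceil\log_q(2n)\rceil$ rounds, each request holds the sum of the original values to its left with its address, which is the desired entry. Finally, sort the records back into their original order.
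\end{proof}

\begin{proposition}\label{prop:net}
Let $c>0$. For a suitable $m_1=\mathcal{O}(\log M)$, there is a network with inputs $(\vartheta,x)$, bounded depth, polynomial weights, $\mathcal{O}(Mq^4)$ edges, and output bounded by $\Lambda_1+1$, with the following property. Whenever $\|\vartheta\|_\infty\le M^c$, all $x$ outside a set of measure $M^{-c}$ are such that
\begin{itemize}
\item[(i)] the network has the value $\Psi(\vartheta,x)$ and the $\vartheta$-derivative $\nabla\Psi(\vartheta,x)$, and
\item[(ii)] every argument of $\rho$ in the network has modulus at least $M^{-C}$.
\end{itemize}
The hash functions enter only through node weights.
\end{proposition}

\begin{proof}
The leading base-$q$ digit of $y\in[0,1)$ is found by $q-1$ comparisons, and the remainder is an affine function of $y$ and that digit. A bounded number of rounds thus extracts all required digits of $x$, as well as $U$. The coefficients of the hash polynomials are stored bit by bit in constant nodes $\rho(\pm1)$. Each bit of a hash value is a polynomial of bounded degree over $\mathbb F_2$ in $\mathcal{O}(\log M)$ bits. It is therefore a parity of $(\log M)^C$ conjunctions and costs $(\log M)^C$ edges.

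Consider one expert. Comparing each table entry with the thresholds produces one candidate index, or a blank, for each of the $RB$ buckets. We sort the candidates and blank out repetitions, which yields $\cS(\theta,V_1)$. For each candidate $i$, and for $i=\iota$, we compute the $R\ell$ addresses and signs that define $z_i$. Lemma~\ref{lem:lookup}(ii), with $n=\mathcal{O}(Mq^2)$, retrieves these entries together with $\theta_{\iota'}$. Each of the $\mathcal{O}(Mq)$ values $\tilde\psi_i$ is computed in binary by a circuit with $\mathcal{O}(q)$ wires. Now \eqref{eq:expert} and \eqref{eq:model} involve only sums, products with bits, and applications of $\rho$. We clip the result at $\pm(\Lambda_1+1)$. In total there are $PMq^3(\log M)^C=\mathcal{O}(Mq^4)$ edges.

Properties (i) and (ii) hold unless some argument lies in $[-2h,2h]$, either in a comparison of real numbers or in one of the ReLUs that implement the non-linearities of \eqref{eq:expert} and \eqref{eq:model}. In the digit extraction, each such event has probability at most $4h$. Every other such argument has the form $y+c'W$, where $W\in\{V_1,V_2,V_3,U\}$, the variable $y$ is independent of $W$, and $|c'|\ge\varepsilon$. The corresponding event has probability at most $4h/\varepsilon+2^{-m_1}$. There are polynomially many arguments, so it suffices to take $2^{m_1}$ and $1/h$ polynomial and large.
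\end{proof}

\subsection{Training All Weights}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda$ and $n_*$ from Proposition~\ref{prop:model}. Outside an event of probability $M^{-A}/4$, we have $|Y_n|\le(8n_*M^A)^{1/2}$ for all $n<n_*$. There is then a constant $c$ such that $\|\vartheta_n\|_\infty\le M^c$ as long as \eqref{eq:approxsgd} has held at all earlier steps. Enlarge $c$ so that $n_*M^{-c}\le M^{-A}/4$, and take the network of Proposition~\ref{prop:net}.

Let $K=M^c+2$, and let $G$ be a large number. For each coordinate of $\vartheta$, again denoted by $\vartheta$, we add a chain of two nodes that computes $\rho(\mathsf g\,\rho(\mathsf a)+\mathsf b)$. Its node weights $\mathsf a,\mathsf b$ and its edge weight $\mathsf g$ start at
\[
\mathsf a=(\vartheta_0+K)/G,\qquad\mathsf g=G,\qquad\mathsf b=0 .
\]
We define $\vartheta:=\mathsf g\mathsf a+\mathsf b-K$ and feed the output of the chain, minus $K$, into the corresponding input. The input $x$ is carried through these two layers by \eqref{eq:blocks}. This gives the graph and the initialization. The step size is $\lambda_0:=\lambda/G^2$.

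Let $\Pi$ denote polynomial quantities independent of $G$. We show by induction that, as long as no $X_n$ falls into the exceptional set of Proposition~\ref{prop:net} for $\vartheta_n$, the inequality \eqref{eq:approxsgd} holds and every weight other than the $\mathsf a$'s moves by at most $\Pi/G^2$ per step.

Assume this for the steps before $n$. Then $\|\vartheta_n\|_\infty\le M^c$. Since $n_*$ is polynomial, all weights other than the $\mathsf a$'s are within $\Pi/G^2$ of their initial values. For large $G$, both nodes of each chain are active, and $0<\mathsf a\le\Pi/G$. The rest of the network has bounded depth, polynomial size, and polynomial weights, so the values at its nodes differ from the unperturbed ones by at most $\Pi/G^2$. By Proposition~\ref{prop:net}(ii), the same nodes are active at $X_n$. Hence the derivative $\partial$ of the sample loss in a coordinate $\vartheta$ differs by at most $\Pi/G^2$ from the corresponding coordinate of $(\Psi-Y_n)\nabla\Psi$.

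The derivative of the sample loss in $\mathsf a$ is $\mathsf g\,\partial$. Its derivatives in all other weights have a polynomial bound, which needs only that these weights are within $1$ of their initial values. These weights therefore move by at most $\Pi/G^2$, and
\[
\vartheta_{n+1}-\vartheta_n=-\lambda\,\frac{\mathsf g^2}{G^2}\,\partial+\mathcal{O}(\Pi/G^2)=-\lambda\,\partial+\mathcal{O}(\Pi/G^2).
\]
A sufficiently large polynomial $G$ now gives \eqref{eq:approxsgd} and closes the induction.

Since $X_n$ is independent of $\vartheta_n$, the probability that some sample is exceptional is at most $M^{-A}/4$. By Proposition~\ref{prop:net},
\[
\|\Phi_{w_n}-\Psi(\vartheta_n,\cdot)\|\le\Pi/G^2+(2\Lambda_1+1)M^{-c/2}\le M^{-A}
\]
if $c$, and then $G$, are large enough. Proposition~\ref{prop:model} now yields the error bound, with total failure probability at most $M^{-A}$. All weights remain polynomial, and $q^2\le q^4\le16M^\delta$.
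\end{proof}

\section{Tight Affine Frames Can Be Learned}\label{sec:frames}

Curvelet and ridgelet frames are redundant, whereas Proposition~\ref{prop:dyn} relies on orthogonality. We remove the redundancy by Naimark's dilation and accommodate the additional components with the auxiliary bits.

\begin{definition}\label{def:frame}
Let $\bA_j\in\R^{d\times d}$, $j\in\N$, be invertible matrices of non-decreasing norm. Let $W_j\in C_c^\infty(\R^d)$ be real and even, with $\sum_jW_j^2=1$. Assume that there are $c_0<1/2$ and $C$ such that:
\begin{itemize}
\item[(i)] $W_j(\bA_j^T\cdot)$ is supported in $[-c_0,c_0]^d$, and for each $m$ the functions $W_j(\bA_j^T\cdot)$ and $(W_jW_{j'})(\bA_j^T\cdot)$ are bounded in $C^m$, uniformly in $j,j'$;
\item[(ii)] $\|\bA_j^{-1}\|\le C$, $j\le C\|\bA_j\|^C$, and $\|\bA_j\|\le C(1+|\xi|)$ on the support of $W_j$;
\item[(iii)] the maps $j\mapsto\bA_j$ and $(j,\xi)\mapsto W_j(\xi)$ are cheap on every range where $\|\bA_j\|$ and $|\xi|$ are polynomial.
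\end{itemize}
Then the functions $\varphi_{j,k}$, $j\in\N$, $k\in\Z^d$, given by
\[
\hat\varphi_{j,k}(\xi)=|\det\bA_j|^{-1/2}\,W_j(\xi)\,e^{-2\pi i\langle\bA_j^{-1}k,\xi\rangle},
\]
form a \emph{band-limited tight affine frame}. We write $\tail_M(f)$ for the $\ell^2$-norm of the coefficients $\langle f,\varphi_{j,k}\rangle$ that remain when the $M$ largest in modulus are removed.
\end{definition}

\begin{theorem}\label{thm:lift}
For every band-limited tight affine frame and every $A\ge2$, there is an addressable system $\cD$ such that
\[
\sigma_M(f,\cD)\le\tail_M(f)+CM^{-A}\qquad\text{for all }f\in\cF_A.
\]
\end{theorem}

\begin{proof}
{\it Step 1: Dilation.} Let $g$ be a scaling function of Meyer type. That is, its integer translates are orthonormal, and $\hat g\in C_c^\infty$ is real, even, and equal to $1$ on $[-c_0,c_0]^d$. Put $g_{j,k}=|\det\bA_j|^{1/2}g(\bA_j\cdot-k)$, and let $W_j$ also denote the associated Fourier multiplier. Then $\varphi_{j,k}=W_jg_{j,k}$. By (i) and Parseval's identity for Fourier series, $\sum_k|\langle W_jf,g_{j,k}\rangle|^2=\|W_jf\|^2$, so that $W_jf=\sum_k\langle f,\varphi_{j,k}\rangle g_{j,k}$.

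The map $\mathcal Wf=(W_jf)_j$ is an isometry from $L^2(\R^d)$ into $\mathcal H:=\bigoplus_jL^2(\R^d)$. Hence $v\mapsto(\mathcal W^*v,\,v-\mathcal W\mathcal W^*v)$ is an isometry from $\mathcal H$ into $L^2(\R^d)\oplus\mathcal H$, and it sends $\mathcal Wf$ to $(f,0)$. The functions $g_{j,k}$, each placed in the $j$-th summand of $\mathcal H$, are orthonormal. So are their images
\[
\Upsilon_{j,k}=\big(\varphi_{j,k},\ (\delta_{jj'}g_{j,k}-W_{j'}\varphi_{j,k})_{j'}\big),
\]
and we have
\begin{equation}\label{eq:lift}
(f,0)=\sum_{j,k}\langle f,\varphi_{j,k}\rangle\Upsilon_{j,k}.
\end{equation}
By (i), every component of $\Upsilon_{j,k}$ has the form $|\det\bA_j|^{1/2}\phi(\bA_j\cdot-k)$, where $\phi$ lies in a fixed bounded subset of the Schwartz space and $\hat\phi$ is supported in a fixed cube.

{\it Step 2: Truncation.} Keep the polynomially many indices with $\|\bA_j\|\le M^{A^2}$ and $\|k\|_\infty\le M^{A^2+1}$. By (ii), the omitted $j$ involve only frequencies with $1+|\xi|\ge M^{A^2}/C$. For $f\in\cF_A$, their coefficients have norm at most $CM^{-A}$. The omitted $k$ contribute a negligible amount, because $f$ vanishes outside $\Omega$.

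Cut each component into its restrictions to the cubes $n+\Omega$, $n\in\Z^d$, and translate these pieces to $\Omega$. By (i) and (ii), the retained $\Upsilon_{j,k}$ together involve only polynomially many $j'$. Their pieces with $\|n\|_\infty>M^{A^2+2}$ have negligible total norm. Number the remaining pieces $0,1,\dots,Q$, where piece $0$ is the restriction of the first component to $\Omega$. By adding zero pieces, we may take $Q$ to be a power of two. On $\Omega\times\{1,\dots,Q\}\times\{\pm1\}$, define
\[
\psi^\circ_{j,k}(x,m,\chi):=\Upsilon^{(0)}_{j,k}(x)+\chi\sqrt Q\,\Upsilon^{(m)}_{j,k}(x).
\]
This formula defines a linear contraction that is isometric on the retained pieces and sends $(f,0)$ to $f$. The Gram matrix of the $\psi^\circ_{j,k}$ differs negligibly from the identity. Applying its inverse square root gives an orthonormal system $\cD$ at negligible distance from them. The error bound now follows from \eqref{eq:lift}.

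{\it Step 3: Addressability.} The $\psi^\circ_{j,k}$ are polynomially bounded. Evaluating one of them requires two values
\[
\phi(y)=\int\hat\phi(\xi)\cos(2\pi\langle\xi,y\rangle)\,d\xi,
\]
where $y$ and $\hat\phi$ are cheap by (iii). Fix $\delta'>0$. For $|y|>M^{\delta'}$, the value is negligible. Otherwise, Poisson summation shows that a Riemann sum with mesh $M^{-\delta'}/2$ has negligible error. This sum has $\mathcal{O}(M^{d\delta'})$ terms. Since $\delta'$ is arbitrary, $\psi^\circ$ is cheap.
\end{proof}

We obtain a counterpart, for trained networks, of the transfer principle of \cite{BGKP}.

\begin{corollary}\label{cor:transfer}
Let $\cC\subset\cF_A$ for some $A$. Suppose that, in some band-limited tight affine frame, $\sup_{f\in\cC}\tail_M(f)\in\mathcal{O}(M^{-\gamma})$ for all $\gamma<\gamma_0$. Then $\gamma^*_{\SGD}(\cC)\ge\gamma_0$. In particular, if $\gamma_0=\gamma^*(\cC)$, then equality holds throughout \eqref{eq:chain}.
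\end{corollary}

\begin{proof}
Fix $\gamma<\gamma_0$. The sets $\cF_A$ increase with $A$, so we may assume $A\ge2\gamma$. Theorems~\ref{thm:lift} and \ref{thm:main} give the error $CM^{\delta/2-\gamma}$ with $CM^{1+\delta}$ edges. Hence $\gamma^*_{\SGD}(\cC)\ge(\gamma-\delta/2)/(1+\delta)$ for every $\delta\in(0,1)$.
\end{proof}

\section{Cartoon-Like Functions and Besov Balls}\label{sec:examples}

We use the cartoon model of \cite{GKKS}. For $\beta\in(1,2]$, a \emph{$\beta$-cartoon-like function} has the form $f_0+\mathbf 1_{\mathcal B}f_1$. Here $f_0,f_1\in C^\beta(\R^2)$, the function $f_0$ is supported in $[0,1]^2$, and $\mathcal B\subset[0,1]^2$ is a star-shaped set with a $C^\beta$ radius function. All three $C^\beta$-norms are subject to a fixed bound. By a \emph{ball in $B^s_{p,r}$} we mean the functions in a ball of $B^s_{p,r}(\R^d)$, centered at zero, that are supported in $[0,1]^d$. The optimal exponents of these classes are $\beta/2$ and $s/d$, respectively \cite{BGKP,GKKS,ET}.

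For $\alpha\in[0,1]$, the \emph{$\alpha$-curvelet frame} of \cite[Section 3]{GKKS} uses, at scale $m$, the matrices $\mathrm{diag}(2^m,2^{m\alpha})R_\phi$. Here $R_\phi$ runs through the rotations by multiples $\phi\in[0,\pi)$ of $\pi2^{-\lfloor m(1-\alpha)\rfloor}$. Its windows are products of fixed smooth bumps in the scaled radius $2^{-m}|\xi|$ and in the angle scaled by $2^{\lfloor m(1-\alpha)\rfloor}$. They are symmetrized and normalized so that their squares sum to one. The values $\alpha=0$, $1/2$, and $1$ give ridgelets, curvelets, and wavelets.

These frames satisfy Definition~\ref{def:frame}. The support condition holds with $c_0=3/8$. After the substitution $\xi\mapsto\bA_j^T\xi$, the scaled radius and the scaled angle have uniformly bounded derivatives of each order on the support of $W_j$, apart from the single low-pass window, which is smooth. Only boundedly many windows, all at neighboring scales, meet this support. This gives (i). Condition (ii) holds because scale $m$ has at most $2^m$ windows, on which $1+|\xi|$ is comparable to $2^m$. For (iii), the scale and the rotation are recovered from $j$ by comparison with $\mathcal{O}(\log M)$ constants. The windows are then evaluated through boundedly many arithmetic operations and fixed smooth functions. The same reasoning applies, in every dimension, to the Littlewood--Paley frame with $\bA_j=2^j\,\mathrm{Id}$ and radial dyadic windows.

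\begin{proof}[Proof of Theorem~\ref{thm:examples}]
Cartoon-like functions are uniformly bounded in $L^\infty\cap BV$, hence in $H^{1/4}$. The class therefore lies in some $\cF_A$. For $\alpha=1/\beta$, the coefficient estimates of \cite[Section 4]{GKKS} give
\[
\tail_M(f)^2\le CM^{-\beta}(\log M)^{1+\beta}
\]
in the $\alpha$-curvelet frame, uniformly over the class. Corollary~\ref{cor:transfer} proves (i).

For $s>d(1/p-1/2)_+$, a ball in $B^s_{p,r}$ is bounded in $H^{s'}$ for some $s'>0$. Its coefficients in the Littlewood--Paley frame satisfy $\tail_M(f)\le C_\gamma M^{-\gamma}$ for all $\gamma<s/d$, see \cite{FJ,DeVore}. Corollary~\ref{cor:transfer} proves (ii).

For the last assertion, choose finitely many exponents in $[1+\delta,2]$ such that every $\beta$ in this interval has one of them, $\beta'$, in $[\beta-\delta,\beta]$. A $\beta$-cartoon-like function is also $\beta'$-cartoon-like, with comparable bounds. Apply Theorem~\ref{thm:lift} to the corresponding curvelet frames with a large $A$, and apply Theorem~\ref{thm:main} to the resulting list with $\delta/4$ in place of $\delta$. This single sequence of schemes attains every rate below
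\[
\frac{\beta'/2-\delta/8}{1+\delta/4}\ \ge\ \frac{\beta'}2-\frac{3\delta}8\ >\ \frac\beta2-\delta .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AKMSS} E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. In \emph{NeurIPS}, 2021. arXiv:2108.04190.

\bibitem{AS} E. Abbe and C. Sandon. On the universality of deep learning. In \emph{NeurIPS}, 2020.

\bibitem{MISSION} A. Aghazadeh, R. Spring, D. LeJeune, G. Dasarathy, A. Shrivastava, and R. Baraniuk. MISSION: Ultra large-scale feature selection using count-sketches. In \emph{ICML}, 2018.

\bibitem{BGKP} H. Bölcskei, P. Grohs, G. Kutyniok, and P. Petersen. Optimal approximation with sparsely connected deep neural networks. \emph{SIAM J. Math. Data Sci.}, 1, 2019. arXiv:1705.01714.

\bibitem{BKLW} A. Braun, M. Kohler, S. Langer, and H. Walk. Convergence rates for shallow neural networks learned by gradient descent. arXiv:2107.09550.

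\bibitem{CSV} A. K. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. \emph{SIAM J. Comput.}, 13, 1984.

\bibitem{CCF} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem{Chen} W. Chen, J. Wilson, S. Tyree, K. Weinberger, and Y. Chen. Compressing neural networks with the hashing trick. In \emph{ICML}, 2015.

\bibitem{CM} G. Cormode and S. Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. \emph{ACM Trans. Database Syst.}, 30, 2005.

\bibitem{DeVore} R. A. DeVore. Nonlinear approximation. \emph{Acta Numer.}, 7, 1998.

\bibitem{ET} D. E. Edmunds and H. Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.

\bibitem{EPGB} D. Elbrächter, D. Perekrestenko, P. Grohs, and H. Bölcskei. Deep neural network approximation theory. \emph{IEEE Trans. Inform. Theory}, 67, 2021.

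\bibitem{FJ} M. Frazier and B. Jawerth. Decomposition of Besov spaces. \emph{Indiana Univ. Math. J.}, 34, 1985.

\bibitem{GW} R. Gentile and G. Welper. Approximation results for gradient descent trained shallow neural networks in $1d$. arXiv:2209.08399.

\bibitem{GKKS} P. Grohs, S. Keiper, G. Kutyniok, and M. Schäfer. Cartoon approximation with $\alpha$-curvelets. \emph{J. Fourier Anal. Appl.}, 22, 2016. arXiv:1404.1043.

\bibitem{HL} D. Han and D. R. Larson. Frames, bases and group representations. \emph{Mem. Amer. Math. Soc.}, 147, 2000.

\bibitem{Jacobs} R. A. Jacobs, M. I. Jordan, S. J. Nowlan, and G. E. Hinton. Adaptive mixtures of local experts. \emph{Neural Comput.}, 3, 1991.

\bibitem{Leighton} T. Leighton. Tight bounds on the complexity of parallel sorting. \emph{IEEE Trans. Comput.}, 34, 1985.

\bibitem{LSY} Y. Lin, Z. Song, and L. F. Yang. Towards a theoretical understanding of hashing-based neural nets. arXiv:1812.10244.

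\bibitem{Mueller} T. Müller, A. Evans, C. Schied, and A. Keller. Instant neural graphics primitives with a multiresolution hash encoding. \emph{ACM Trans. Graph.}, 41, 2022.

\bibitem{Osher} S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin. Sparse recovery via differential inclusions. \emph{Appl. Comput. Harmon. Anal.}, 41, 2016.

\bibitem{PV} P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \emph{Neural Netw.}, 108, 2018.

\bibitem{Suzuki} T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: Optimal rate and curse of dimensionality. In \emph{ICLR}, 2019.

\bibitem{VKR} T. Va\v{s}kevi\v{c}ius, V. Kanade, and P. Rebeschini. Implicit regularization for optimal sparse recovery. In \emph{NeurIPS}, 2019.

\bibitem{Welper} G. Welper. Approximation results for gradient descent trained neural networks. arXiv:2309.04860.

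\bibitem{Zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
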